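\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\br}{\mathbf r}
\newcommand{\be}{\mathbf e}
\newcommand{\bn}{\mathbf n}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Minimum Energy of Robust High-Fidelity Pulses for the Dissipative Bloch Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this letter, we find how much energy a $\pi/2$ or $\pi$ pulse needs when relaxation and field inhomogeneity act together. The pulse has free duration and must reach its target with a small error $\eps$ for every rf scale factor in $[1-\delta,1+\delta]$, $\delta\le1/2$. For $T_2\le T_1$, unrestricted amplitude and Larmor offsets up to $\eps^{-1/3}/T_2$, we prove that the minimum energy equals $(1+\ln\eps/\ln\delta)^2/(\eps T_2)$ within absolute constant factors. For fixed $\delta>0$ and inversion of an arbitrary band $|\omega|\le B$, it is of order $B\ln(1/\eps)+\ln^2(1/\eps)/(\eps T_2)$, and adiabatic passage attains this order. The squared logarithm is caused by pure dephasing. For offsets up to $\eps^{-1/3}/T_2$, we construct pulses which show that it disappears when $T_2=2T_1$, and that for all $T_2\le2T_1$ the smallest feasible amplitude bound is of order $1/(\eps T_2)$, independently of $\delta$.
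\end{abstract}

\maketitle

\section{Introduction}

A pulse for Nuclear Magnetic Resonance (NMR) or for quantum information processing has to work over a range of field strengths and resonance frequencies, and it has to work in spite of relaxation. The first demand favors long sequences and the second favors short ones. Both can be met by spending more energy, but energy is limited by the heating of the sample. In this letter, we determine the order of the least energy with which both can be met at high fidelity. We show that, for large enough amplitude and moderate offsets, a fixed spread of rf amplitudes multiplies the minimum energy by a factor of order $\ln^2(1/\eps)$ as the error $\eps$ tends to zero, provided that there is some pure dephasing. Without pure dephasing, the factor stays bounded.

The two difficulties have mostly been analyzed one at a time. Bonnard, Cots, Shcherbakova and Sugny \cite{Bonnard} studied energy minimization for one dissipative two-level system, and Abraamian, Lokutsievskiy and Pechen \cite{Abraamian} recently described the reachable set of an open qubit. For ensembles without relaxation, Li and Khaneja \cite{LiKhaneja} and Beauchard, Coron and Rouchon \cite{BCR} studied controllability, Epstein \cite{Epstein} obtained minimum-energy selective pulses by inverse scattering, and Van Damme, Ansel, Glaser and Sugny \cite{VanDamme} computed optimal pulses which are robust to low orders. Low, Yoder and Chuang \cite{LYC} characterized the responses of composite pulses and achieved error $\eps$ with $O(\ln(1/\eps))$ elementary pulses. When both difficulties are present, pulses have been optimized numerically \cite{Gershenzon,Ruths} or through perturbative sensitivities \cite{Ruschhaupt,Lu}. In particular, Lu et al.\ \cite{Lu} bounded the dephasing sensitivity of an inversion pulse from below in terms of its peak amplitude.

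Our starting point is the work of Stefanatos \cite{Stefanatos} and of Stefanatos and Li \cite{SL}. They solved the minimum-energy problem for one spin with transverse relaxation, with unbounded and with bounded control, and found an energy of order $1/\eps$. The article \cite{SL} closes by pointing to longitudinal relaxation and field inhomogeneity, and here we include both. To our knowledge, no lower bound showing that rf inhomogeneity raises the order $1/\eps$ was known. Bounds on the length or area of a robust pulse do not give one, because a spin can absorb a large area while staying close to the $z$-axis, where it hardly relaxes. Our main tool is an estimate for complex values of the rf scale factor, in which the area is weighted by the transverse magnetization of a single spin. Conversely, we construct pulses which do almost all of their error correction close to equilibrium.

Section 2 states the problem. Section 3 derives the lower and upper bounds and collects them in Theorem \ref{main}. Section 4 applies the theorem to some special cases.

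\section{Optimal Control of Inhomogeneous Dissipative Bloch Systems}

Let $\br=(x,y,z)$ be the magnetization, $w=x+iy$ its transverse part, and $u(t)\in\mathbb C$ the rf field. A spin with Larmor offset $\omega$ and rf scale factor $\beta$ obeys
\begin{equation}\label{bloch}
\dot w=(i\omega-R)w+\beta uz,\qquad \dot z=-\beta\re(\bar uw)+R_1(1-z),
\end{equation}
starting from the equilibrium $\be=(0,0,1)$. Here $R=1/T_2>0$ and $R_1=1/T_1\ge0$. We assume the physical condition $T_2\le2T_1$, which says that the \emph{pure dephasing rate}
\[
\Gamma=R-R_1/2
\]
is nonnegative. Define real $3\times3$ matrices by
\[
K(u)(w,z)=(uz,-\re(\bar uw)),\quad J(w,z)=(iw,0),\quad P(w,z)=(w,0).
\]
The first two are skew-symmetric, and $\|K(u)\|=|u|$. Equation (\ref{bloch}) becomes
\begin{equation}\label{vec}
\dot\br=\big(\beta K(u)+\omega J-\Gamma P\big)\br+R_1\big(\be-\br+\tfrac12P\br\big).
\end{equation}

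The target is $\bn=(\sin\alpha,0,\cos\alpha)$, with $\alpha=\pi/2$ or $\pi$. Fix $B\ge0$ and $0\le\delta\le1/2$. We call a pulse $u\in L^2([0,\tau],\mathbb C)$ \emph{admissible} if
\begin{equation}\label{adm}
1-\bn\cdot\br(\tau)\le\eps\qquad\text{for all }|\omega|\le B,\ |\beta-1|\le\delta .
\end{equation}
The problem is the following. Given an amplitude bound $m\in(0,\infty]$, does an admissible pulse with $|u|\le m$ exist, and what is the infimum $E_\alpha(m)$ of the energy $E=\frac12\int_0^\tau|u|^2dt$ over such pulses? The duration $\tau$ is free, and $E_\alpha(m)=\infty$ if there is no such pulse.

Throughout, $0<\eps\le\eps_0$, where $\eps_0\le10^{-2}$ is a small absolute constant. We write
\[
L=\ln(1/\eps),\qquad N=1+\frac{\ln(1/\eps)}{\ln(1/\delta)},
\]
with $N=1$ if $\delta=0$. The letters $c,C$ denote positive absolute constants which may change from line to line, and $O(\cdot)$ has the same meaning.

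\section{Derivation of the Minimum Energy}

Let $D=1-|\br|^2$. From (\ref{bloch}) and the identity $2z(1-z)=D+|w|^2-(1-z)^2$ we obtain
\begin{equation}\label{purity}
\dot D=Q-R_1D,\qquad Q=2\Gamma|w|^2+R_1(1-z)^2 .
\end{equation}
In particular $|\br|\le1$ and $0\le Q\le8R$. Near $\be$, the dephasing term of $Q$ is quadratic in the tilt angle, while the other term is quartic. This difference is the reason for the two regimes that we will find.

The error splits as
\begin{equation}\label{split}
1-\bn\cdot\br=\tfrac12|\br-\bn|^2+\tfrac12D .
\end{equation}
Therefore a pulse is admissible if every spin of the ensemble satisfies
\begin{equation}\label{suff}
|\br(\tau)-\bn|\le\sqrt\eps,\qquad\int_0^\tau Q\,dt\le\eps .
\end{equation}
Conversely, an admissible pulse gives $|\br(\tau)-\bn|\le\sqrt{2\eps}$ and $D(\tau)\le2\eps$. Put $t_*=\max(0,\tau-1/R_1)$, with $t_*=0$ if $R_1=0$. Since $(e^{R_1t}D)^{\textstyle\cdot}=e^{R_1t}Q$, every spin of the ensemble then satisfies
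\begin{equation}\label{nec}
D\le6\eps\ \text{ on }[t_*,\tau],\qquad\int_{t_*}^\tau Q\,dt\le6\eps .
\end{equation}

We first derive lower bounds, which hold for every control. We then construct pulses, first for unbounded and then for bounded control.

\subsection{Lower Bounds}

\subsubsection{Relaxation}

We start with a version of the single-spin bounds of \cite{Stefanatos,SL} which allows for $R_1>0$.

\begin{proposition}\label{single}
Every admissible pulse has $\|u\|_\infty\ge R/(96\eps)$ and $E\ge R/(384\eps)$.
\end{proposition}

\begin{proof}
Take $\omega=0$, $\beta=1$. At some time in $[t_*,\tau]$ we have $1-z\le\sqrt{6\eps}<1/4$. This is clear if $t_*=0$. Otherwise $R_1(\tau-t_*)=1$, and it follows from (\ref{nec}). At the final time, $1-z>3/4$. Hence there is an interval $[t_1,t_2]\subset[t_*,\tau]$ on which $1-z$ passes from $1/4$ to $3/4$ and stays between these values. On it, $|w|^2\ge7/16-6\eps\ge1/4$, so $Q\ge R/8$ and $t_2-t_1\le48\eps/R$. Also $-\dot z\le|u|$, so $\int_{t_1}^{t_2}|u|dt\ge1/2$. The amplitude bound follows, and the Cauchy--Schwarz inequality gives the energy bound.
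\end{proof}

\subsubsection{Inhomogeneity of the rf field}

Here $\omega=0$. We let $\beta$ take complex values in (\ref{vec}), so that the solutions take values in $\mathbb C^3$ and are entire in $\beta$. The obvious bound on their growth involves the area $\int|u|dt$, which is not controlled by the energy. The next lemma replaces it by a weighted area.

\begin{lemma}\label{growth}
Let $\br=(w,z)$ solve (\ref{vec}) with $\omega=0$, $\beta=1$ on $[t_0,\tau]$. Suppose that $1/2\le|\br|\le1$ there, that $R_1(\tau-t_0)\le1$, and that $\Gamma\int_{t_0}^\tau|w|^2dt\le1$. Put
\[
\ell=\int_{t_0}^\tau|u|\,|w|\,dt .
\]
Let $X(t;\beta)$ solve (\ref{vec}) with the same control, $\omega=0$ and $X(t_0;\beta)=\be$. Then
\[
|X(\tau;\beta)|\le e^{C(1+\ell)}\qquad\text{for all }\beta\in\mathbb C,\ |\beta|\le6 .
\]
\end{lemma}

\begin{proof}
We remove the field by a change of frame built from the reference spin. Let
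\[
v=zw/|\br|^2,\qquad\kappa(t)=|u||w|+\Gamma|w|^2+R_1 .
\]
Then $|v|\le2|w|$ and $\int_{t_0}^\tau\kappa\,dt\le\ell+2$. The field preserves $|\br|$, and its contribution to $\dot v$ is
\[
\frac{z^2u-w\re(\bar uw)}{|\br|^2}=u-\frac{|w|^2u+w\re(\bar uw)}{|\br|^2}.
\]
Since $v$ is a smooth function of $\br$ on $1/2\le|\br|\le1$, relaxation contributes $O(\Gamma|w|+R_1)$. Thus
\[
\dot v=u+v_1+O(\kappa),\qquad|v_1|\le C\Gamma|w| ,
\]
and in particular $|w||\dot v|=O(\kappa)$.

Let $G=\exp(-\beta K(v))$. For $|\beta|\le6$, both $G$ and $G^{-1}$ are bounded by an absolute constant, and
\begin{align*}
\dot GG^{-1}&=-\beta\int_0^1e^{-s\beta K(v)}K(\dot v)e^{s\beta K(v)}ds=-\beta K(u)-\beta K(v_1)+O(\kappa),\\
GK(u)G^{-1}&=K(u)+O(\kappa),\\
\Gamma GPG^{-1}&=\Gamma P-\Gamma\beta[K(v),P]+O(\kappa).
\end{align*}
In the equation for $Y=GX$, the terms $\beta K(u)$ cancel:
\[
\dot Y=\big(-\Gamma P+H+O(\kappa)\big)Y+O(R_1),\qquad H=\Gamma\beta[K(v),P]-\beta K(v_1).
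\]
The matrix $H$ has norm $O(\Gamma|w|)$, and its $zz$ entry is zero. Hence
\[
|Y^*HY|\le C\Gamma|w|\,|PY|\,|Y|\le\Gamma|PY|^2+C\Gamma|w|^2|Y|^2 .
\]
The first term on the right is absorbed by the damping $-\Gamma P$. We are left with
$\frac{d}{dt}(1+|Y|^2)\le C\kappa\,(1+|Y|^2)$, and Gronwall's inequality finishes the proof.
\end{proof}

\begin{proposition}\label{lower}
Every admissible pulse has $E\ge c\,(R_1+\Gamma N^2)/\eps$.
\end{proposition}

\begin{proof}
By Proposition \ref{single} we may assume $\delta>0$ and $\Gamma>0$, and it is enough to show that $\Gamma N^2/\eps\le CE$.

Longitudinal relaxation can restore magnetization that was lost early in the pulse, so (\ref{nec}) says nothing about times before $t_*$. We therefore restart the system at a later time. There are a time $t_0\in[t_*,\tau]$ and a closed set $F\subset[1-\delta,1+\delta]$, of measure at least $\delta$, such that
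\[
(1-z(t_0;\beta))^2\le12\eps\qquad(\beta\in F).
\]
If $t_*=0$, take $t_0=0$. Otherwise, average (\ref{nec}) over $\beta$, choose $t_0$ so that the mean of $(1-z(t_0;\beta))^2$ is at most $6\eps$, and apply Markov's inequality. For $\beta\in F$ we get $|\br(t_0;\beta)-\be|^2\le2(1-z)\le9\sqrt\eps$.

By (\ref{nec}), Lemma \ref{growth} applies on $[t_0,\tau]$. Consider the entire function
\[
f(\beta)=1-\bn\cdot X(\tau;\beta).
\]
A spin with $\beta=0$ does not move, so $f(0)=1-\cos\alpha\ge1$. For real $\beta$, the distance between two solutions of (\ref{vec}) cannot increase, so $|f|\le\eps+3\eps^{1/4}\le4\eps^{1/4}$ on $F$. Finally, $|f|\le e^\Lambda$ on $|\beta|\le6$, where $\Lambda=C(1+\ell)$.

Let $k=\lceil\Lambda\rceil+1$. Choose points $\beta_1<\dots<\beta_k$ of $F$ with gaps at least $\delta/k$, and let $p$ be the polynomial of degree less than $k$ which interpolates $f$ at these points. As $0<\beta_j\le3/2$, Lagrange's formula gives
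\[
|p(0)|\le4\eps^{1/4}\sum_{j=1}^k\frac{(3k/2\delta)^{k-1}}{(j-1)!\,(k-j)!}\le4\eps^{1/4}(3e/\delta)^k .
\]
Hermite's formula for the remainder gives
\[
|f(0)-p(0)|=\Big|\frac1{2\pi i}\oint_{|\zeta|=6}\frac{f(\zeta)}{\zeta}\prod_{j=1}^k\frac{-\beta_j}{\zeta-\beta_j}\,d\zeta\Big|\le e^\Lambda3^{-k}\le\frac12 .
\]
Therefore $1\le8\eps^{1/4}(3e/\delta)^k$. Since $\ln(3e/\delta)\le5\ln(1/\delta)$, this yields
\begin{equation}\label{length}
N\le C(1+\ell).
\end{equation}
On the other hand, (\ref{nec}) implies $\ell^2\le2E\int_{t_0}^\tau|w|^2dt\le6E\eps/\Gamma$. Hence $\Gamma N^2/\eps\le C(\Gamma/\eps+E)$, and $\Gamma/\eps\le CE$ by Proposition \ref{single}.
\end{proof}

\subsubsection{Larmor dispersion}

Without relaxation, the next bound follows from the trace formula of inverse scattering \cite{Epstein}. We show that relaxation cannot lower it.

\begin{proposition}\label{band}
For $\alpha=\pi$, every admissible pulse has
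$\displaystyle E\ge\frac{2B}{\pi(1-\delta)^2}\ln\frac2\eps$.
\end{proposition}

\begin{proof}
Take $\beta=1-\delta$ and $\lambda=R-i\omega$. With
\[
\rho=\frac12\begin{pmatrix}1+z&\bar w\\w&1-z\end{pmatrix},\qquad
A=\begin{pmatrix}0&-\beta\bar u/2\\\beta u/2&-\lambda\end{pmatrix},
\]
Eq.\ (\ref{bloch}) reads $\dot\rho=A\rho+\rho A^*+\rho_{22}\,\mathrm{diag}(R_1,2\Gamma)$. The last term is positive semidefinite. By variation of constants, $\rho\ge\psi\psi^*$, where $\dot\psi=A\psi$ and $\psi(0)=(1,0)^T$. So $a(\lambda)=\psi_1(\tau)$ satisfies $|a(R-i\omega)|^2\le\eps/2$ for $|\omega|\le B$.

The function $a$ is entire, and $|\psi|\le1$ when $\re\lambda\ge0$. The two-constants theorem in the half-plane $\re\lambda>R$ gives
\[
\ln|a(R+s)|\le-\frac1\pi\arctan(B/s)\,\ln(2/\eps)\qquad(s>0).
\]
For real $\lambda>0$, Young's inequality gives $\|\psi_2\|_{L^2}\le\beta\|u\|_{L^2}/(2\lambda)$, and then $|1-a(\lambda)|\le\beta^2E/(2\lambda)$. Multiply the displayed inequality by $s$ and let $s\to\infty$.
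\end{proof}

\subsection{Unbounded Control}

Call a trajectory $\br^0$ \emph{ideal} if it is computed with $R=R_1=\omega=0$. The relaxation terms of (\ref{vec}) have norm at most $5R$, so
\begin{equation}\label{compare}
|\br(t)-\br^0(t)|\le(5R+B)t .
\end{equation}
If we drop only the relaxation and keep the offset, the bound is $5Rt$. An ideal rotation does not change when the pulse is played faster with the same area, and it is inverted by playing $-u$ in reverse order.

The two families of pulses in this subsection are of known types. We need uniform estimates for them, in order to compare with the lower bounds.

\subsubsection{Composite pulses}

We use the following result of Low, Yoder and Chuang \cite{LYC}, in the form given in \cite[Theorems 3 and 5]{GSLW}. Let $k$ be odd. Let $p_1$ be an odd real polynomial of degree at most $k$, and $p_2$ an even real polynomial of degree at most $k-1$, with $p_1(\xi)^2+(1-\xi^2)p_2(\xi)^2\le1$ on $[-1,1]$. Then there are phases $\phi_0,\dots,\phi_k$ such that, for $\xi\in[-1,1]$, the first column of
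\begin{equation}\label{qsp}
e^{i\phi_0\sigma_z}\prod_{l=1}^k\big(e^{i\arccos(\xi)\sigma_x}e^{i\phi_l\sigma_z}\big)
\end{equation}
is $(a,\,ib\sqrt{1-\xi^2})^T$, with $\re a=p_1(\xi)$ and $\re b=p_2(\xi)$. Here $\sigma_x,\sigma_y,\sigma_z$ are the Pauli matrices.

\begin{lemma}\label{comp}
For every odd $j\ge1$ there is a sequence of $2j+1$ rectangular pulses, each of area $\pi/2$, whose ideal rotation $V_j(\beta)$ satisfies
\[
1-\bn\cdot V_j(\beta)\be\le4|\cos(\beta\pi/2)|^{j+1}\qquad(0\le\beta\le2).
\]
\end{lemma}

\begin{proof}
Let $p(\xi)$ be the multiple of $\int_0^\xi(1-2t^2)^jdt$ with $p(1/\sqrt2)=1$. For $\xi\in[0,1]$ and $q=|1-2\xi^2|$, the substitution $s=|1-2t^2|$ gives
\[
0\le1-p(\xi)\le\int_0^q\frac{s^j\,ds}{\sqrt{1-s}}\Big/\int_0^1\frac{s^j\,ds}{\sqrt{1-s}}\le q^{j+1}.
\]
In particular $|p|\le1$ on $[-1,1]$. Apply the quoted result with $k=2j+1$ and
\[
p_1(\xi)=\cos(\alpha/2)\,p(\xi),\qquad\sqrt{1-\xi^2}\,p_2(\xi)=\sin(\alpha/2)\,p(\sqrt{1-\xi^2}),
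\]
and set $\xi=\cos(\beta\pi/4)$. Both $\xi$ and $\sqrt{1-\xi^2}$ correspond to $q=|\cos(\beta\pi/2)|$. The overlap of the first column of (\ref{qsp}) with $(\cos\frac\alpha2,i\sin\frac\alpha2)^T$ thus has real part at least $1-q^{j+1}$. The corresponding Bloch vectors have inner product at least $1-4q^{j+1}$.

Moving all the $z$-rotations in (\ref{qsp}) to the right, where they fix $\be$, leaves $k$ phase-shifted pulses of area $\pi/2$. A common phase shift moves the target to $\bn$.
\end{proof}

\begin{proposition}\label{upcomp}
If $B\le R\eps^{-1/3}$, there is an admissible pulse with $|u|\le CRN/\eps$ and $E\le CRN^2/\eps$.
\end{proposition}

\begin{proof}
For $|\beta-1|\le\delta\le1/2$ we have $\cos^2(\beta\pi/2)\le\sin^2(\pi\delta/2)\le\delta$. So some odd $j\le CN$ gives $|V_j\be-\bn|\le\sqrt\eps/2$. Play this sequence at constant amplitude in the time $\tau=\eps/(8R)$. Then (\ref{suff}) follows from (\ref{compare}) and $Q\le8R$. The area is $O(N)$, which gives both bounds.
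\end{proof}

\subsubsection{Adiabatic inversion}

For large bandwidths we use the constant-amplitude tangent sweep \cite{Hardy}. The exponential estimate is obtained by the usual shift into complex time, as in \cite{JKP}.

\begin{proposition}\label{upad}
For $\alpha=\pi$ and every $B\ge0$, there is an admissible pulse with $|u|\le C(B+RL/\eps)$ and $E\le C(BL+RL^2/\eps)$.
\end{proposition}

\begin{proof}
For $n\ge1$ take
\[
u(t)=\frac{n\pi}\tau\,e^{-in\ln\cos s},\qquad s=\pi\Big(\frac t\tau-\frac12\Big),
\]
and suppose that $\nu=\omega\tau/(n\pi)$ lies in $[-1,1]$. Neglect relaxation for the moment. In the frame that follows the phase of $u$, and in the variable $\xi$ defined by $\sinh\xi=\tan s$, the spinor obeys
\[
\frac{d\psi}{d\xi}=-\frac{in}2\sech\xi\,\big(\beta\sigma_y+(\nu-\sinh\xi)\sigma_z\big)\psi .
\]
The effective field has magnitude $ng$ and polar angle $\vartheta$, where
\[
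g^2=\beta^2\sech^2\xi+(\tanh\xi-\nu\sech\xi)^2,\qquad\frac{d\vartheta}{d\xi}=\frac{\beta\sech\xi}{g^2},
\]
and $\vartheta$ runs from $0$ to $\pi$.

Uniformly in $\beta\in[1/2,3/2]$ and $|\nu|\le1$, the function $g^2$ is bounded on $|\im\xi|\le1$ and bounded below by a positive constant on the real line. So $g$ is analytic, with $c\le\re g\le|g|\le C$, on a fixed smaller strip. The map $\zeta=\int_0^\xi g$ is injective there, and its image contains a fixed strip $|\im\zeta|\le h$. On this strip $q(\zeta)=\frac12d\vartheta/d\zeta$ is analytic and $|q|\le Ce^{-c|\zeta|}$.

With suitable phases, the amplitudes of $\psi$ in the instantaneous eigenbasis satisfy
\[
\frac{dc_1}{d\zeta}=qe^{in\zeta}c_2,\qquad\frac{dc_2}{d\zeta}=-qe^{-in\zeta}c_1,\qquad(c_1,c_2)(-\infty)=(1,0).
\]
The limits of the solution as $\re\zeta\to\pm\infty$ do not depend on $\im\zeta$, because $q$ decays uniformly. On the line $\im\zeta=-h$, the pair $(c_1,e^{nh}c_2)$ solves a linear system whose matrix has norm $|q|$. Hence $|c_2(+\infty)|\le Ce^{-nh}$. Restoring relaxation, we get
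\[
1+z(\tau)\le Ce^{-2nh}+5R\tau .
\]
Choose $n=CL$ so that the first term is at most $\eps/2$, and $\tau=\min\{\eps/(10R),\,n\pi/B\}$. The amplitude is $n\pi/\tau$ and the energy is $n^2\pi^2/(2\tau)$.
\end{proof}

\subsection{Bounded Control}

The preceding pulses have an amplitude larger than the limit $R/\eps$ of Proposition \ref{single}, by a factor $N$ or $L$. Their energy also contains this factor squared when $\Gamma=0$. We now remove both losses. By (\ref{length}), the weighted area $\int|u||w|dt$ must grow with the accuracy. We will keep $\int|u||w|^2dt$ bounded nevertheless, by correcting the errors of a fixed composite pulse in advance, while all spins are near $\be$.

The correction is a Fourier synthesis by conjugated small rotations, an idea from \cite{LiKhaneja,Pryor}. The additional point is to produce the Fourier modes with far off-resonant pulses that barely tilt the spins, and to solve the nonlinear synthesis problem exactly. Error reduction without logarithmic cost is also known for quantum algorithms, where it uses an auxiliary register \cite{Belovs}.

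\subsubsection{An exact correction near equilibrium}

In this part all rotations are ideal, $\beta\in I=[1/2,3/2]$, and pulses are parametrized by their area $s$, so that $|u|=1$.

Let $\Delta\ge10$ with $\Delta^2\in\pi\mathbb N$. A \emph{loop} is the pulse $u(s)=e^{-i\Delta s}$, $0\le s\le2\Delta$. Its propagator up to $s$ is
\begin{equation}\label{partial}
e^{-\Delta sJ}\,\Theta\,e^{s\sqrt{\beta^2+\Delta^2}\,J}\,\Theta^{-1},
\end{equation}
where $\Theta$ is the rotation about the $x$-axis that takes $\be$ to the direction of $(0,\beta,\Delta)$. The whole loop gives
\[
Z=\Theta e^{\phi J}\Theta^{-1},\qquad\phi=2\Delta\big(\sqrt{\beta^2+\Delta^2}-\Delta\big).
\]
On the complex disc $|\beta|\le2$, both $\Theta$ and $\phi$ are analytic, with
\begin{equation}\label{loop}
\Theta=\mathrm{Id}+O(1/\Delta),\qquad\phi=\beta^2+O(1/\Delta^2).
\end{equation}

Divide the integers into the blocks $\mathcal K_0=\{-1,0,1\}$ and $\mathcal K_j=\{k:2^{j-1}<|k|\le2^j\}$, $j\ge1$. Block $j$ uses a loop $Z_j$ with $\Delta_*4^j\le\Delta_j\le2\Delta_*4^j$, where $\Delta_*$ is a large constant. For a summable complex sequence $\mathbf b=(b_k)$, define
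\[
\Pi(\mathbf b)=\prod_{j\ge0}\ \prod_{k\in\mathcal K_j}Z_j^{\,k}\,e^{\beta K(b_k)}\,Z_j^{-k}.
\]
Blocks with larger $j$ act first, and within a block the factors act in order of increasing $k$. The middle factor is a \emph{kick}, that is, a rectangular pulse of area $|b_k|$. Finally, put
\[
W(k)=\exp\frac{|k|}{\ln^2(e^2+|k|)},\qquad\|\mathbf b\|=\sum_k|b_k|W(k).
\]

\begin{lemma}\label{exact}
There are an absolute constant $\Delta_*$, a sequence $V$ from Lemma \ref{comp} with an absolutely bounded number of pulses, and $\mathbf b$ with $\|\mathbf b\|\le1$, such that
\[
V(\beta)\,\Pi(\mathbf b)\,\be=\bn\qquad\text{for all }\beta\in I .
\]
\end{lemma}

\begin{proof}
The weight $W$ is submultiplicative, because $\ln W(k)$ increases and $\ln W(k)/|k|$ decreases with $|k|$. Let $\cA$ be the Banach algebra of functions on $I$ of the form $f(\beta)=\sum f_ke^{ik\beta^2}$, where $\|f\|_\cA$ is the infimum of $\sum|f_k|W(k)$ over all representations of $f$.

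We have $\sum_{k\ge1}k^{-2}\ln W(k)<\infty$. By the Beurling--Domar theorem \cite{Domar}, the algebra of Fourier series with $\sum|f_k|W(k)<\infty$ is then regular, and its maximal ideal space is the unit circle. The algebra $\cA$ is its restriction to the arc $\{e^{i\beta^2}:\beta\in I\}$, so the spectrum of $e^{i\beta^2}$ in $\cA$ is this arc. The map $\beta\mapsto e^{i\beta^2}$ is conformal near $I$. The holomorphic functional calculus therefore gives, for each complex neighborhood $U$ of $I$ and each $f$ analytic on $U$,
\begin{equation}\label{embed}
\|f\|_\cA\le C_U\sup_U|f| .
\end{equation}
In particular $\beta$ and $1/\beta$ belong to $\cA$.

For $k\in\mathcal K_j$ we have
\[
Z_j^{\,k}K(b)Z_j^{-k}=S\,K(be^{ik\beta^2})\,S^{-1},\qquad S=\Theta_je^{k(\phi_j-\beta^2)J}.
\]
Since $|k|\le\Delta_j$, Eqs.\ (\ref{loop}) and (\ref{embed}) give $S^{\pm1}=\mathrm{Id}+O(1/\Delta_*)$ as matrices over $\cA$. Consequently
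\[
\big\|Z_j^{\,k}K(b)Z_j^{-k}-K(be^{ik\beta^2})\big\|_\cA\le C|b|W(k)/\Delta_* .
\]
Each factor of $\Pi(\mathbf b)$ is the exponential of $\beta Z_j^{\,k}K(b_k)Z_j^{-k}$, so the product converges over $\cA$. Expanding the exponentials, we find that the transverse component of $\Pi(\mathbf b)\be$ is
\[
\Phi(\mathbf b)=\Phi_1(\mathbf b)+\Psi(\mathbf b),\qquad\Phi_1(\mathbf b)=\beta\sum_kb_ke^{ik\beta^2},
\]
where $\Psi(0)=0$ and $\Psi$ has Lipschitz constant at most $C(\varrho+1/\Delta_*)$ on the ball $\|\mathbf b\|\le\varrho\le1$.

By the definition of $\cA$, every $f\in\cA$ has a preimage under $\Phi_1$ of norm at most $C_0\|f\|_\cA$, for an absolute constant $C_0$. Fix $\varrho\le1/2$ and $\Delta_*$ so that the Lipschitz constant of $\Psi$ is at most $1/(2C_0)$. Suppose $\|f\|_\cA\le\varrho/(2C_0)$. Starting from $\mathbf b=0$, repeatedly add to $\mathbf b$ such a preimage of the residual $f-\Phi(\mathbf b)$. Each step at least halves the residual. The iterates stay in the ball and converge to a solution of $\Phi(\mathbf b)=f$.

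We apply this to the transverse component $f$ of $V_j(\beta)^{-1}\bn$. It extends to an entire function of $\beta$, bounded by $e^{Cj}$ on $|\beta|\le3$. By Lemma \ref{comp}, it is at most $Ce^{-cj}$ on $[1/4,7/4]$. The two-constants theorem shows that $f\to0$ uniformly as $j\to\infty$, on a neighborhood $U$ of $I$ that does not depend on $j$. By (\ref{embed}), we can fix $V=V_j$ so that $\|f\|_\cA\le\varrho/(2C_0)$ and $V^{-1}\bn$ lies in the upper hemisphere. The solution $\mathbf b$ has $|\Pi(\mathbf b)\be-\be|\le\frac32\varrho<1$. Thus $\Pi(\mathbf b)\be$ and $V^{-1}\bn$ are unit vectors in the upper hemisphere with the same transverse component, and they coincide.
\end{proof}

\subsubsection{Choice of the amplitudes}

\begin{proposition}\label{upbounded}
If $B\le R\eps^{-1/3}$, there is an admissible pulse with
\[
|u|\le\frac{CR}\eps,\qquad E\le C\,\frac{R_1+\Gamma L^2\ln^4L}\eps .
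\]
\end{proposition}

\begin{proof}
Let $M$ be the least integer $M\ge0$ with $W(2^M)\ge6/\sqrt\eps$, so that $2^M\le CL\ln^2L$. Take the construction of Lemma \ref{exact} and play the blocks $M,M-1,\dots,0$, followed by $V$. We count $V$ as part of block $0$. The omitted factors change the ideal final state by at most
\begin{equation}\label{trunc}
\tfrac32\sum_{|k|>2^M}|b_k|\le\frac{3}{2W(2^M)}\le\frac{\sqrt\eps}4 .
\end{equation}

Within block $j$ we merge adjacent powers of $Z_j$. The block then consists of at most $4\cdot2^j$ loops or reversed loops, together with its kicks, and its area is $s_j\le C8^j$.

Next we bound the tilt. For $j\ge1$, put $\gamma_j=\sum_{|k|>2^{j-1}}|b_k|\le1/W(2^{j-1})$. At the start of block $j$, the ideal state is within $\frac32\gamma_j$ of $\be$. Complete loops preserve its distance from their axis $\Theta_j\be$, and the kicks change this distance by at most $\frac32\gamma_j$ in total. By (\ref{partial}), an incomplete loop, forward or reversed, is a rotation about $\Theta_j\be$ followed by a rotation about $\be$. Hence, throughout block $j$,
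\[
|\br^0-\be|\le C(\gamma_j+1/\Delta_j)\le C4^{-j},
\]
and this holds trivially for $j=0$. Let $Q^0$ be the expression $Q$ of (\ref{purity}) evaluated at $\br^0$, with the true rates $\Gamma,R_1$. As $1-z^0=|\br^0-\be|^2/2$, we obtain
\[
Q^0\le C\big(\Gamma16^{-j}+R_1256^{-j}\big).
\]

We play block $j$ at the constant amplitude
\[
m_j=\frac{C_1}\eps\big(\Gamma\mu_j+R_116^{-j}\big),\qquad\mu_j=\min\{1,2^M4^{-j}\},
\]
which takes the time $s_j/m_j$. Then
\[
\int_0^\tau Q^0dt\le\frac{C\eps}{C_1}\sum_{j=0}^M\Big(\frac{2^{-j}}{\mu_j}+2^{-j}\Big)\le\frac{C\eps}{C_1},
\]
and we fix the constant $C_1$ so that this is at most $\eps/4$. The amplitudes satisfy $m_j\le2C_1R/\eps$, and
\[
E=\frac12\sum_{j=0}^Ms_jm_j\le\frac C\eps\sum_{j=0}^M\big(\Gamma2^{M+j}+R_12^{-j}\big)\le\frac C\eps\big(\Gamma4^M+R_1\big),
\]
as required.

It remains to pass from the ideal to the true trajectories. Since $m_j\ge C_1R16^{-j}/\eps$, the duration satisfies $R\tau\le C\eps\,128^M\le C\eps L^8$. By (\ref{compare}), if $\eps_0$ is small enough,
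\[
|\br-\br^0|\le C\eps^{2/3}L^8\le\sqrt\eps/4
\]
at all times. Together with (\ref{trunc}), this gives $|\br(\tau)-\bn|\le\sqrt\eps/2$. It also gives $Q\le2Q^0+CR\eps$, so that $\int_0^\tau Q\,dt\le\eps/2+C\eps^2L^8\le\eps$. Thus (\ref{suff}) holds.
\end{proof}

\subsection{Summary of the results}

We collect Propositions \ref{single}--\ref{upbounded}. Note that $T_2\le T_1$ implies $\Gamma\ge R/2$. The notation $f\asymp g$ means $cg\le f\le Cg$.

\begin{theorem}\label{main}
There are absolute constants $\eps_0,c,C>0$ such that the following holds for $0<\eps\le\eps_0$, $0\le\delta\le1/2$, $R>0$ and $0\le R_1\le2R$.
\begin{itemize}
\item Let $B\le R\eps^{-1/3}$ and $\alpha=\pi/2$ or $\pi$.
\begin{enumerate}
\item No admissible pulse exists for $m<cR/\eps$, and one exists for $m\ge CR/\eps$.
\item If $T_2\le T_1$ and $m\ge CRN/\eps$, then
\[
E_\alpha(m)\asymp\frac R\eps\Big(1+\frac{\ln(1/\eps)}{\ln(1/\delta)}\Big)^2 .
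\]
\item If $T_2=2T_1$ and $m\ge CR/\eps$, then $E_\alpha(m)\asymp R/\eps$.
\item For all $T_2\le2T_1$ and $m\ge CR/\eps$,
\[
c\,\frac{R_1+\Gamma N^2}\eps\le E_\alpha(m)\le C\,\frac{R_1+\Gamma L^2\ln^4L}\eps .
\]
\end{enumerate}
\item Let $B\ge0$ be arbitrary and $\alpha=\pi$. If $T_2\le T_1$ and $m\ge C(B+RL/\eps)$, then
\[
c\Big(BL+\frac{RN^2}\eps\Big)\le E_\pi(m)\le C\Big(BL+\frac{RL^2}\eps\Big).
\]
For fixed $\delta>0$, the two sides agree up to a factor that depends only on $\delta$.
\end{itemize}
Moreover, fix $R,R_1,B,\delta$ and let $\eps\to0$. Then $E_\alpha(\infty)$ is of exact order $\ln^2(1/\eps)/\eps$ if $\delta>0$ and $\Gamma>0$, and of exact order $1/\eps$ otherwise.
\end{theorem}

The last statement follows from Propositions \ref{lower} and \ref{upcomp} when $\Gamma>0$, and from Propositions \ref{lower} and \ref{upbounded} when $\Gamma=0$.

\section{Examples}

We begin with $R_1=B=0$, the setting of \cite{SL}. For a single spin, the energies needed to reach the point $(1-\eps)\bn$ with unbounded control are $R(2-\eps)/\eps$ for $\alpha=\pi$ and $R/(\eps(2-\eps))$ for $\alpha=\pi/2$. The least amplitude for the inversion is asymptotic to $\pi R/(2\eps)$. Theorem \ref{main} shows how these orders change with $\delta$. If $\delta=\eps^\gamma$ with fixed $\gamma>0$, then $N=1+1/\gamma$, and the energy remains of order $R/\eps$. If $\delta$ is fixed, say $\delta=0.1$, the energy is of order $R\ln^2(1/\eps)/\eps$. In both cases the least amplitude keeps its single-spin order.

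For the next example, consider inversion in an imaging experiment with $T_2\le T_1$, a fixed $\delta>0$ and sufficient amplitude. Bandwidths up to the order $RL/\eps$ change the minimum energy only by a bounded factor. Beyond this value, the energy is of order $BL$. In both ranges, no pulse of any shape or duration improves on the tangent sweep of Proposition \ref{upad} by more than a factor depending on $\delta$.

The last case is a resonantly driven two-level atom in a beam of nonuniform intensity. If the atom decays only by spontaneous emission, then $\Gamma=0$, and covering all of $\beta\in[1/2,3/2]$ costs only a constant factor in energy and in amplitude, however small $\eps$ is. This remains true for $\Gamma\le R_1/(L^2\ln^4L)$. Once $\Gamma$ is much larger than $R_1/L^2$, the factor in energy is necessarily large. Thus even weak dephasing decides the cost of robustness at high fidelity.

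\section{Conclusion}

We found the order of the minimum energy of robust, high-fidelity $\pi/2$ and $\pi$ pulses for the Bloch equations with both relaxation rates. For fixed parameters and unbounded control, rf inhomogeneity costs a factor $\ln^2(1/\eps)$ exactly when pure dephasing is present, while it changes the least feasible amplitude only by a constant factor. The constants in our bounds are not sharp. At the smallest amplitudes, or when $\Gamma/R_1$ tends to zero, a factor up to $\ln^4\ln(1/\eps)$ separates the energy bounds for fixed $\delta>0$. For bandwidths above $R\eps^{-1/3}$, we have not determined the energy of $\pi/2$ pulses, or that of $\pi$ pulses uniformly as $\delta\to0$.

\end{document}
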